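# Sharp Last-Iterate Rates of the Meng–Li Algorithm for Continuous Games: Exponent 2/3 for Inequality Constraints, 1/2 for Equality Constraints

Claude

*Autonomous unpublished manuscript*

**Abstract.** This paper determines how fast the decentralized primal-dual algorithm of Meng and Li can reach the variational generalized Nash equilibrium (GNE) of a strongly monotone game with constant stepsizes. The network and the monotonicity and Lipschitz constants $\mu<L$ are fixed, and the local constraint matrices have full row rank with squared condition number at most $\kappa$. The original analysis states a contraction factor $1-O(1/\kappa)$. We prove that the best worst-case factor over all constant stepsizes is $1-\Theta(\kappa^{-2/3})$ for coupled affine inequalities and $1-\Theta(\kappa^{-1/2})$ for equalities, on every connected network with at least two players. The gap comes from periodic orbits, which are sustained by multipliers of constraints that are never violated. Changing one variable in the algorithm gives the exponent $1/2$ for inequalities as well.

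## I. Introduction

When players share limited resources, a decentralized GNE seeking algorithm must bring them to agreement on the prices of those resources. Meng and Li [1] designed such an algorithm for strongly monotone games under partial-decision information, and stated that its last iterate converges linearly. To handle inequality constraints, the players correct their disagreement using the multipliers *before* projection onto the nonnegative orthant. Remark 2 of [1] identifies this choice as critical, and Remark 3 suggests that larger stepsizes may give better rates.

The room for improvement is large when the constraints are ill conditioned. Let $\kappa$ be the ratio of the largest to the smallest squared singular value of the local constraint matrices. The rate stated in [1] is at most of order $1/\kappa$, whereas the optimal order in equality-constrained optimization is $1/\sqrt\kappa$ [8], [9]. We show that tuning the stepsizes closes part of this gap, and we determine exactly which part.

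**Our Contribution.** We fix an arbitrary connected network of $N\ge2$ players and constants $0<\mu<L$. Hidden constants depend on these data, and stepsizes are constant in time. Let $\alpha$ and $\beta$ be the primal and dual stepsizes.

1) With $\alpha\asymp\kappa^{-2/3}$ and $\beta\asymp\kappa^{1/3}$ suitably chosen, the unchanged algorithm converges globally at a rate of order $\kappa^{-2/3}$ (Theorem 1).

2) No choice of its three stepsizes improves this order in the worst case (Theorem 3). The obstruction is an exact periodic orbit that appears when $\alpha\beta^2$ is large (Theorem 2). The dimension of the example is allowed to grow with $\kappa$.

3) For equality constraints the best order is $\kappa^{-1/2}$. The same holds for inequalities if disagreement is corrected using the multipliers *after* projection (Theorem 3). Thus the design choice in [1] costs a factor of order $\kappa^{1/6}$.

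**Related Work.** The dual update in [1] descends from [2], [3], and related schemes for constraint-coupled optimization are unified in [4]. For games, [5] proves linear convergence under full-rank equality constraints. Correcting disagreement through projected multipliers is an established idea [6]. The recent paper [7] proves global convergence of a scheme of that type under affine constraints with one small stepsize. Our contribution for that variant is the sharp rate.

In optimization, accelerated rates are obtained with Chebyshev inner loops or momentum [8]–[10]. Local acceleration by alternating updates alone was shown in [11]. Theorem 1 is global, allows projections and non-potential games, and uses neither inner loops nor momentum.

The method of prescribing a cycle and then fitting a problem to it comes from work on the Kalman conjecture [12] and on the heavy-ball method [13]. In our setting the essential nonlinearity is the fixed projection, so we fit the constraint matrices instead. To our knowledge, neither the exponent $2/3$ nor this separation between equalities and inequalities has appeared before.

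Section II describes the games. Section III proves the convergence rates, and Section IV proves the matching lower bounds. Section V concludes.

**Notations.** For a sequence, $\Delta a_k:=a_{k+1}-a_k$. For a vector with $N$ blocks of equal size, $a^\parallel$ replaces each block by the average block, and $a^\perp:=a-a^\parallel$. We write $[N]=\{1,\dots,N\}$, $\|a\|_M^2=a^\top Ma$ and $\mathrm j=\sqrt{-1}$. The componentwise positive part is $[a]_+$. The unit vectors of $\mathbb R^N$ are $e_i$, and their sum is $\mathbf 1$. Constants in $\lesssim$, $\asymp$ and $O(\cdot)$ depend only on $W,\mu,L$. In Section III, Corollary 1 and Appendices A and B, they may also depend on the third stepsize $\gamma$.

## II. Problem Formulation

Player $i\in[N]$ chooses $x_i\in\mathbb R^{n_i}$ and has cost $f_i(x_i,x_{-i})$. The joint decision must satisfy $Ax\le b$, where $A=[A_1,\dots,A_N]$ and $b=\sum_ib_i\in\mathbb R^m$. We also consider the constraint $Ax=b$. Let $F(x)=col(\nabla_1f_1(x),\dots,\nabla_Nf_N(x))$, and fix $0<\mu<L$.

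**Assumption 1.** Each $f_i$ is convex and continuously differentiable in $x_i$, and $\nabla_if_i$ is $L$-Lipschitz in $x$.

**Assumption 2.** $F$ is $\mu$-strongly monotone.

**Assumption 3.** $N\ge2$ and the communication graph is connected. Its weight matrix $W$ is symmetric and doubly stochastic, with positive diagonal.

Consequently $\sigma:=\|W-\mathbf 1\mathbf 1^\top/N\|<1$, and $C:=(I-W)/2$ has eigenvalues $0=c_1<c_2\le\dots\le c_N<1$.

**Assumption 4.** $\kappa^{-1}I\preceq A_iA_i^\top\preceq I$ for all $i$.

This is the rank assumption of [1] in quantitative form. The upper bound is a normalization, since rescaling the constraints amounts to rescaling the multipliers and the dual stepsize. Slater's condition holds for every $b$.

Let $\mathcal G_\kappa$ be the class of games, of any dimension, that satisfy these assumptions. Each has a unique variational GNE $x^*$, with a unique multiplier $\lambda^\circ$ satisfying $F(x^*)+A^\top\lambda^\circ=0$. For inequalities, also $\lambda^\circ\ge0$ and $\langle\lambda^\circ,Ax^*-b\rangle=0$. Our aim is to find the best rate that constant stepsizes can guarantee on $\mathcal G_\kappa$.

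## III. The Algorithm and Convergence Analysis

Player $i$ keeps an estimate $\mathbf x_{i,k}$ of the joint decision and a multiplier $\lambda_{i,k}$. Stack these as $\mathbf x_k$ and $\lambda_k$. Let $\mathcal R$ select each player's own decision from its estimate, so that $x_k=\mathcal R\mathbf x_k$. Put $\mathbf F(\mathbf x)=col(\nabla_if_i(\mathbf x_i))$, $\Pi=\mathrm{diag}\{A_i\}$, $\mathbf b=col(b_i)$, $\mathcal W=W\otimes I$ and $\mathcal C=C\otimes I$.

Iteration (7) of [1], with its auxiliary variable $\mathbf y_k$ replaced by $q_k=\mathcal C^{1/2}\mathbf y_k$, is

$$\mathbf x_{k+1}=\mathcal W\mathbf x_k-\alpha\mathcal R^\top g_k,\qquad g_k:=\mathbf F(\mathbf x_k)+\Pi^\top\lambda_k,\tag{1a}$$
$$v_{k+1}=(I-\mathcal C)\lambda_k+\beta(\Pi x_{k+1}-\mathbf b)+q_k,\tag{1b}$$
$$\lambda_{k+1}=[v_{k+1}]_+,\tag{1c}$$
$$q_{k+1}=q_k-\gamma\,\mathcal Cv_{k+1}.\tag{1d}$$

We study three versions.

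- **(I)** is iteration (1), for inequalities.
- **(E)** is its version for equalities, in which (1c) becomes $\lambda_{k+1}=v_{k+1}$.
- **(M)** is a modified version for inequalities, in which (1d) becomes $q_{k+1}=q_k-\gamma\,\mathcal C\lambda_{k+1}$.

In (I), eliminating $q$ gives
$$\Delta v_k+\gamma\,\mathcal Cv_k=(I-\mathcal C)\Delta\lambda_{k-1}+\beta\Pi\Delta x_k,\qquad k\ge1.\tag{2}$$

The state is $\chi_k=(\mathbf x_k,\lambda_k,q_k)$, with $q_k^\parallel=0$. In [1] one takes $q_0=0$. A nonzero $q_0$ is equivalent to another splitting of $b$ into the $b_i$.

Put $\mathbf x^*=\mathbf 1\otimes x^*$ and $\lambda^*=\mathbf 1\otimes\lambda^\circ$. Let $\mathcal X^*$ consist of the states
$$\big(\mathbf x^*,\ \lambda^*,\ \nu^*-\beta(\Pi x^*-\mathbf b)\big),\qquad \sum_i\nu_i^*=\beta(Ax^*-b),$$
where $\nu^*$ has equal blocks in (I) and (E), and $\nu^*\le0$ in (M). By the optimality conditions, $\mathcal X^*$ is a compact set of fixed points.

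We say that $(\alpha,\beta,\gamma)$ *guarantees the rate* $\rho\in(0,1)$ if every game in $\mathcal G_\kappa$ admits a constant $M$ such that
$$\|\mathbf x_k-\mathbf x^*\|\le M(1-\rho)^k\operatorname{dist}(\chi_0,\mathcal X^*)\quad\text{for all }k\text{ and }\chi_0.\tag{3}$$
The constant $M$ may depend on the game and the stepsizes. Let $\rho_I(\kappa)$, $\rho_E(\kappa)$ and $\rho_M(\kappa)$ be the suprema of the guaranteed rates over all $\alpha,\beta,\gamma>0$.

For the rest of this section fix $\gamma\in(0,2)$. Put $\eta=\alpha/\beta$ and define
$$|\chi|^2=\|\mathbf x\|^2+\eta\|\lambda\|^2+\eta\|q\|^2,\qquad E_k=\min_{\chi^*\in\mathcal X^*}|\chi_k-\chi^*|^2,\qquad U_k=|\Delta\chi_k|^2.$$
If $\alpha(1+\beta)\le1$, then $\alpha^2\le\eta$ and $\eta\beta^2\le1$. One iteration is then $O(1)$-Lipschitz in the norm $|\cdot|$.

Let $\lambda_k^\sharp=\lambda_k^\parallel$ in (I), and $\lambda_k^\sharp=\lambda_k$ in (E) and (M). Define
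$$\varepsilon_k=g_k-F(x_k)-\Pi^\top\lambda_k^\sharp,\qquad \nu_k=v_k-\lambda_k .$$
Two lemmas prepare the convergence result.

**Lemma 1.** Let $\alpha(1+\beta)$ be sufficiently small, and let a check accent denote the difference between two trajectories of the same game. For every $K\ge1$,
$$\sum_{k=0}^K\big(\alpha\|\check{\mathbf x}_k\|^2+\|\Delta\check{\mathbf x}_k\|^2\big)+\eta\sum_{k=0}^{K-1}\big(\|\Delta\check\lambda_k\|^2+\|\check\lambda_k^\perp\|^2\big)\lesssim|\check\chi_0|^2+\alpha\Big|\sum_{k=0}^K\langle\check\varepsilon_k,\check x_k\rangle\Big|.\tag{4}$$

*Proof:* See Appendix A. ∎

**Lemma 2.** In (I), every trajectory satisfies, for every $K\ge1$,
$$\sum_{k=0}^K\big(\|\lambda_k^\perp\|^2+\|\Delta q_k\|^2\big)\lesssim\frac{U_0}{\eta}+\beta^2\sum_{k=0}^K\|\Delta x_k\|^2.$$
In (E) and (M), the same holds after adding $\sum_{k=0}^K(\|\Delta^2\lambda_k\|^2+\|\Delta\lambda_k^\perp\|^2)$ to the right side.

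*Proof:* See Appendix B. ∎

**Theorem 1.** Let Assumptions 1–4 hold and fix $\gamma\in(0,2)$. There is $\delta_1=\delta_1(W,\mu,L,\gamma)>0$ with the following property. Suppose that
$$\alpha(1+\beta)^2\le\delta_1\ \text{ in (I)},\qquad \alpha(1+\beta)\le\delta_1\ \text{ in (E) and (M)}.$$
Then, for some $T\asymp1/\alpha+\kappa/\beta$ that does not depend on the game,
$$E_k\lesssim T\alpha^{-2}(1-1/T)^kE_0 .$$
In particular, the rate $1/(2T)$ is guaranteed.

*Proof:* Put $\Phi_k=E_k+U_k/\alpha^2$, $\tilde{\mathbf x}_k=\mathbf x_k-\mathbf x^*$ and $\tilde\lambda_k=\lambda_k-\lambda^*$. Sums without limits run over $k\ge0$. We will show that $\sum\Phi_k\le T\Phi_0$.

By (1a), $\alpha\|g_k\|=\sqrt N\|\Delta\mathbf x_k^\parallel\|$ and $(I-\mathcal W)\mathbf x_k=-\Delta\mathbf x_k-\alpha\mathcal R^\top g_k$. Hence
$$\|\mathbf F(\mathbf x_k)-F(x_k)\|\lesssim\|\mathbf x_k^\perp\|\lesssim\|\Delta\mathbf x_k\|.$$
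This bounds $\varepsilon_k$ in (E) and (M). In (I), $\varepsilon_k$ also contains $\Pi^\top\lambda_k^\perp$, which Lemma 2 controls. In all versions, the stepsize condition gives
$$\alpha\sum_{k=0}^K\|\varepsilon_k\|^2\lesssim\beta U_0+\delta_1\sum_{k=0}^K\|\Delta\mathbf x_k\|^2.\tag{5}$$
This is the only place where (I) needs $\alpha\beta^2$ to be small.

*Step 1: comparison with a fixed point.* Apply Lemma 1 to the trajectory and the point of $\mathcal X^*$ nearest to $\chi_0$, at which $\varepsilon=0$. For small $\delta_1$, Young's inequality and (5) give
$$\sum\big(\alpha\|\tilde{\mathbf x}_k\|^2+\|\Delta\mathbf x_k\|^2\big)\lesssim E_0+\beta U_0\le\Phi_0.\tag{6}$$
In particular, $\varepsilon_k$, $\Delta\mathbf x_k$ and $\Delta^2\mathbf x_k$ are square summable.

*Step 2: comparison with the shifted trajectory.* Apply Lemma 1 to $(\chi_{k+1})$ and $(\chi_k)$, and let $K\to\infty$. Summation by parts gives
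$$\Big|\sum\langle\Delta\varepsilon_k,\Delta x_k\rangle\Big|\le\Big(\sum\|\varepsilon_k\|^2\Big)^{1/2}\Big(U_0+\sum\|\Delta^2x_k\|^2\Big)^{1/2}.$$
By Young's inequality, the left side of (4) is therefore $O(U_0+\alpha^2\sum\|\varepsilon_k\|^2)$. Using (5) and absorbing the term with $\delta_1$, we obtain
$$\alpha\sum\|\Delta\mathbf x_k\|^2+\eta\sum\big(\|\Delta^2\lambda_k\|^2+\|\Delta\lambda_k^\perp\|^2\big)\lesssim U_0 .$$
Lemma 2 now yields
$$\sum\big(\|\Delta\mathbf x_k\|^2+\eta\|\lambda_k^\perp\|^2+\eta\|\Delta q_k\|^2\big)\lesssim U_0/\alpha\le\alpha\Phi_0.\tag{7}$$
Since $\|\Pi^\top\tilde\lambda_k\|\le\|g_k\|+L\|\tilde{\mathbf x}_k\|$, it follows from (6), (7) and Assumption 4 that
$$\sum\|\Pi^\top\tilde\lambda_k\|^2\lesssim\frac{\Phi_0}{\alpha},\qquad \eta\sum\|\tilde\lambda_k\|^2\lesssim\frac\kappa\beta\,\Phi_0.\tag{8}$$

*Step 3: the auxiliary variable.* By (1b),
$$q_k=\nu_{k+1}+\Delta\lambda_k+\mathcal C\lambda_k-\beta(\Pi x_{k+1}-\mathbf b).$$
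Summing the blocks shows that $\sum_i\nu_{i,k+1}$ is within $O(\|\Delta\lambda_k\|+\beta\|\tilde{\mathbf x}_{k+1}\|)$ of $\beta(Ax^*-b)$. In all versions $\|\lambda_{k+1}^\perp\|\lesssim\|\Delta q_k\|$, and in (I) also $\|\nu_{k+1}^\perp\|\lesssim\|\Delta q_k\|$; see Appendix B. In (E), $\nu_{k+1}=0$.

In (M), choose $\nu^*$ by rescaling, for each constraint, the $N$ nonpositive entries of $\nu_{k+1}$ to the required sum. If they all vanish, use equal entries. The $\ell_1$ change equals the error in the sum. Thus in every version some point of $\mathcal X^*$ satisfies
$$\eta\|q_k-q^*\|^2\lesssim U_k+\alpha\beta\|\tilde{\mathbf x}_{k+1}\|^2.\tag{9}$$
By (6)–(9), the trajectory is bounded and $\tilde\lambda_k\to0$.

*Step 4: the dual increments.* Let $u_k=v_{k+1}-\lambda_k=\Delta\lambda_k+\nu_{k+1}$. Complementarity gives $\langle\Delta\lambda_k,\nu_{k+1}\rangle\ge0$ for $k\ge1$, and $\langle\tilde\lambda_1,\nu_1\rangle\ge0$. Summing by parts,
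$$\sum_{k\ge1}\|\Delta\lambda_k\|^2\le\sum_{k\ge1}\langle\Delta\lambda_k,u_k\rangle=-\langle\tilde\lambda_1,u_0\rangle-\sum_{k\ge1}\langle\tilde\lambda_k,\Delta u_{k-1}\rangle .$$
The first term on the right is at most $-\langle\tilde\lambda_0,\Delta\lambda_0\rangle\le\sqrt{E_0U_0}/\eta\le\alpha\Phi_0/\eta$. For the second, use
$$\Delta u_{k-1}=(\Delta q_{k-1}-\mathcal C\Delta\lambda_{k-1})+\beta\Pi\Delta x_k .$$
The bracket pairs only with $\lambda_k^\perp$, so by (7) it contributes $O(\alpha\Phi_0/\eta)$. By (7), (8) and Cauchy–Schwarz, the last term contributes $O(\beta\Phi_0)=O(\alpha\Phi_0/\eta)$. Together with (7), this proves $\sum U_k\lesssim\alpha\Phi_0$.

*Step 5: from summability to a rate.* Combining this bound with (6), (8) and (9) gives $\sum\Phi_k\le T\Phi_0$ with $T\asymp1/\alpha+\kappa/\beta$. We finish by the standard argument of Datko [14]. The bound holds from any starting time, so the tails $\Sigma_k=\sum_{l\ge k}\Phi_l$ obey $\Sigma_{k+1}=\Sigma_k-\Phi_k\le(1-1/T)\Sigma_k$. Hence $E_k\le T(1-1/T)^k\Phi_0$. Finally, $U_0\lesssim E_0$ by the Lipschitz property of one iteration. ∎

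**Remark 1.** We do not use Theorem 1 of [1]. Its proof treats the projection as nonexpansive in the norm weighted by $I-\gamma\,\mathcal C$, which can fail. For $N=2$, $m=1$ and small $t>0$, the vector $(1,-t)$ is shorter in that norm than its projection $(1,0)$. Theorem 1 above gives an independent proof of linear convergence for sufficiently small $\alpha$.

## IV. Periodic Orbits and the Optimal Rate

From now on $\gamma$ is free, and constants do not depend on it.

Consider a scalar coordinate of player $i$ whose entry in $g_k$ is $\mu_0$ times that coordinate plus an input $y_k$, where $\mu_0\in[\mu,L]$. Its $N$ estimates obey
$$\mathbf s_{k+1}=W_i\mathbf s_k-\alpha e_iy_k,\qquad W_i:=W-\alpha\mu_0e_ie_i^\top .$$
The input $y_k=z^k$ has the response $\mathbf s_k=-\alpha(zI-W_i)^{-1}e_iz^k$. The actual decision is then $-H_i(z)z^k$, where
$$H_i(z)=\alpha e_i^\top(zI-W_i)^{-1}e_i=\alpha\sum_l\frac{m_l}{z-w_l}.\tag{10}$$
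Here the $w_l<1$ are the eigenvalues of $W_i$, and the weights $m_l\ge0$ sum to one. Since $(I-W_i)\mathbf 1=\alpha\mu_0e_i$, we have $H_i(1)=1/\mu_0$.

The first restrictions on the stepsizes come from linearization.

**Lemma 3.** In any of the three versions, if $(\alpha,\beta,\gamma)$ guarantees the rate $\rho$, then
$$\alpha\beta+\gamma c_N<4,\qquad \rho\lesssim\min\{\alpha,\ \gamma,\ \gamma/\beta,\ \beta/\kappa\}.$$

*Proof:* See Appendix C. ∎

The additional restriction in (I) is nonlinear. Two active constraints make the decisions rotate, and strong monotonicity damps the rotation. We add slack constraints to which the players contribute unequally. Because (1d) uses $v$, each of these gives one player a positive multiplier during part of every turn. We time these pulses so that they cancel the damping exactly.

Let $\delta>0$ be small, let $P$ be a positive integer, and put $\omega=2\pi/P$ and $\zeta=e^{\mathrm j\omega}$. Suppose that $\gamma\le4/c_N$ and
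$$\max\Big\{\alpha,\ \omega,\ \frac\omega\gamma,\ \frac{\omega^2}\alpha,\ \frac\gamma{\beta\omega},\ \frac\beta{\kappa\omega}\Big\}\le2\delta.\tag{11}$$
Then $1/\beta$, $\beta/\kappa$ and $1/\kappa$ are also $O(\delta)$. We distinguish two cases.

- *Case 1:* $\gamma\le2-c_N$. Set $\mu_0=\mu$ and $d=\kappa^{-1/2}$.
- *Case 2:* $\gamma>2-c_N$, so that $\gamma>1$. Set $\mu_0=(\mu+L)/2$ and $d=\sqrt{(1+\omega/\alpha)/\beta}$.

In both cases $1/\kappa\le d^2=O(\delta)$. For $|z|=1$ we have
$$|H_i(z)|\lesssim1,\qquad \frac1{|H_i(z)|}\lesssim1+\frac{|z-1|}\alpha,\qquad \frac1{H_i(\zeta)}=\mu_0+\frac{\mathrm jN\omega}\alpha+O(\delta).\tag{12}$$
Indeed, $w_l\ge-(1+\sigma)/2$ for small $\alpha$. Thus $|z-w_l|\gtrsim1-w_l$, and (10) gives the first bound. For the other two, let $R(z)=(zI-W)^{-1}$. The Sherman–Morrison formula gives $1/H_i=\mu_0+1/(\alpha R_{ii})$. On the unit circle, every entry of $R(z)$ equals $1/(N(z-1))+O(1)$, and $\operatorname{Re}(zR_{ii}(z))\ge1/2$. These facts give the remaining claims.

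For a $P$-periodic sequence, let $\hat y(n)=P^{-1}\sum_{k=0}^{P-1}y_k\zeta^{-nk}$, and let $\|y\|_P$ be the root mean square over a period. A function such as $H_i$ acts on periodic sequences by multiplying $\hat y(n)$ by $H_i(\zeta^n)$. The next lemma builds one pulse.

**Lemma 4.** Assume (11) with $\delta$ sufficiently small, and fix $r\in[N]$. There is a $P$-periodic sequence $\Lambda\ge0$ with
$$|\hat\Lambda(1)|\asymp1,\qquad|\arg\hat\Lambda(1)|\le1/10,\qquad\|\Delta\Lambda\|_P\lesssim\omega$$
and the following property. For each $u\in\mathbb C$ with $|u|\le1/2$, there are $S\in\mathbb C^N$ and $P$-periodic sequences $V_k,\Xi_k\in\mathbb R^N$ such that:

(a) $[V_{r,k}]_+=\Lambda_k$, and $V_{i,k}\le-1/5$ for $i\ne r$.

(b) $\Delta V_k+\gamma CV_k=(I-C)e_r\,\Delta\Lambda_{k-1}+\beta\,\Delta\big(\operatorname{Re}(S\zeta^k)+d\,\Xi_k\big)$.

(c) $\beta S=\dfrac{\gamma(1-u)}{\zeta-1}Ce_r+S'$, where $\|S'\|\lesssim1$ and $S'_r$ does not depend on $u$.

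(d) The sequences $\phi_i:=-H_i^{-1}\Xi_i-d\,[V_i]_+$ vanish in Case 1. In Case 2, $\|\Delta\phi_i\|_P^2\lesssim\delta\omega/\beta$.

*Proof:* See Appendix D. ∎

**Theorem 2.** Fix $W$ as in Assumption 3 and $0<\mu<L$. There is $\delta_0=\delta_0(W,\mu,L)>0$ with the following property. Let $h=\min\{\sqrt\alpha,\gamma\}$, and suppose that
$$\gamma\le\frac4{c_N},\qquad\max\Big\{\alpha,\ \frac\gamma{\beta h},\ \frac\beta{\kappa h}\Big\}\le\delta_0.\tag{13}$$
Then, for some game in $\mathcal G_\kappa$ and some initial state with $q_0=0$, the decisions $x_k$ of version (I) are periodic and nonconstant. All but two of the constraints hold strictly at every iterate. If $\gamma\le2-c_N$, each cost can be taken to be $\frac\mu2\|x_i\|^2$ plus a linear function of $x_i$.

*Proof:* Take $\delta_0=\delta^2$ and $P=\lceil2\pi/(\delta h)\rceil$. Then $\delta h/2\le\omega\le\delta h$, so (11) holds. Identify $\mathbb C$ with $\mathbb R^2$.

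*Step 1: the rotation.* Define $\tau>0$ and $\ell,\tau_i,\Psi_i\in\mathbb C$ by
$$\beta\tau^2=\frac{N\omega^2}\alpha+4\mu_0\omega,\qquad \ell=\frac{\beta\tau\zeta}{\zeta-1},\qquad \tau_i=\tau+\frac{H_i(\zeta)\ell}\kappa,\qquad \Psi_i=-\frac1{H_i(\zeta)}-\overline{\tau_i}\,\ell .$$
The number $\Psi_i$ will be the input that the pulses must supply to player $i$. We have $\tau\ell=-\mathrm j(N\omega/\alpha+4\mu_0)+O(\delta)$. Moreover, $|\ell|^2\asymp(\beta/\omega)(1+\omega/\alpha)$, and (12) gives $|H_i(\zeta)|\lesssim(1+\omega/\alpha)^{-1}$. Hence $|\tau_i-\tau||\ell|\lesssim\beta/(\kappa\omega)=O(\delta)$. It follows that
$$\Psi_i=4\mu_0\,\mathrm j\,(1+\mathrm j/4)+O(\delta),\qquad|\tau_i|^2=O(\delta).\tag{14}$$

*Step 2: timing the pulses.* Fix $r$, and note that $C_{rr}>0$ by connectivity. Lemma 4(c) gives
$$S_r=\frac{\gamma C_{rr}}{\beta(\zeta-1)}(1-u+\epsilon_r),$$
where $\epsilon_r=O(\omega/\gamma)$ does not depend on $u$. Choose
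$$u=1+\epsilon_r-e^{-\mathrm j\varphi},\qquad\varphi=\arg\Psi_r-\arg(\zeta-1)-\arg\hat\Lambda(1).$$
By (14), $|\varphi|\le1/4+1/10+O(\delta)$, so $|u|\le1/2$. Now $\overline{S_r}\hat\Lambda(1)$ has the same argument as $\Psi_r$. Thus there is $t_r>0$ with
$$Pt_r^2\,\overline{S_r}\,\hat\Lambda(1)=\Psi_r,\qquad Pt_r^2\asymp\beta\omega/\gamma.\tag{15}$$
Mark the resulting objects of Lemma 4 with a superscript $r$.

*Step 3: the game.* Player $i$ controls $p_i,p_i'\in\mathbb C$ and real variables $\xi_{i,r,s}$, for $r\in[N]$ and $0\le s<P$. There is one complex row, which represents two real inequalities, and one real row for each $(r,s)$. The contributions of player $i$ to these rows are
$$\tau_ip_i+\kappa^{-1/2}p_i'\qquad\text{and}\qquad t_r\operatorname{Re}(S_i^r\zeta^sp_i)+d\,\xi_{i,r,s}.$$
The columns of $p_i'$ and $\xi_i$ form a diagonal matrix with squared entries between $1/\kappa$ and $O(\delta)$. By (14), (15) and $\|S^r\|\lesssim\gamma/(\beta\omega)$, the columns of $p_i$ have squared Frobenius norm $O(\delta)$. So Assumption 4 holds for small $\delta$.

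Let $f_i$ be $\frac{\mu_0}2\|x_i\|^2$ plus the linear term whose gradient cancels a constant multiplier $2(1+\mathrm j)|\ell|$ on the complex row. In Case 2, one more term is added in Step 5.

*Step 4: the dual equations.* At time $k$, prescribe
$$p_i=\zeta^k,\qquad p_i'=-\kappa^{-1/2}H_i(\zeta)\ell\zeta^k,\qquad\xi_{i,r,s}=t_r\Xi^r_{i,k+s}.$$
On the complex row, give every player $v=\lambda=2(1+\mathrm j)|\ell|+\ell\zeta^k$. Both components are positive. Every player contributes $\tau\zeta^k$ to this row, so (2) reduces to $\ell(1-\zeta^{-1})=\beta\tau$, which holds.

On row $(r,s)$, set $v_k=t_rV^r_{k+s}$ and $\lambda_k=t_r\Lambda^r_{k+s}e_r$. Lemma 4(a) and (b) give (1c) and (2).

Define $q_k$ by (1b), choosing $\mathbf b$ so that $q_0=0$. Then (2) implies (1d). Summing (1b) over the players shows that on row $(r,s)$,
$$\beta(Ax_{k+1}-b)\le t_r(\Delta\Lambda^r_{k+s}-1/5).$$
This is negative, because $|\Delta\Lambda^r_k|\le\sqrt P\,\|\Delta\Lambda^r\|_P\lesssim\sqrt\omega$.

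*Step 5: the primal equations.* Take all estimates to be the periodic responses to their inputs. By (15), the input to $p_i$ is
$$\overline{\tau_i}\,\ell\zeta^k+t_i^2\,\overline{S_i^i}\sum_{s=0}^{P-1}\zeta^{-s}\Lambda^i_{k+s}=(\overline{\tau_i}\,\ell+\Psi_i)\zeta^k=-\frac{\zeta^k}{H_i(\zeta)}.$$
Its response is $\zeta^k$, as prescribed. The input to $p_i'$ is $\kappa^{-1/2}\ell\zeta^k$, which also gives the prescribed response. The variable $\xi_{i,r,s}$ needs the additional input $t_r\phi^r_{i,k+s}$. In Case 1 this is zero, and the proof is complete.

In Case 2, choose a player $i'\ne i$. Player $i$'s estimate of $p_{i'}$ is $\zeta^kR_{ii'}(\zeta)/R_{i'i'}(\zeta)$. It runs through the vertices of a regular $P$-gon of radius $1+O(\omega)$. In one step, the required input vector $(t_r\phi^r_{i,k+s})_{r,s}$ moves by a squared distance
$$\sum_rPt_r^2\|\Delta\phi_i^r\|_P^2\lesssim\delta\omega^2 .$$
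It is therefore an $O(\sqrt\delta)$-Lipschitz function of that estimate.

By Kirszbraun's theorem [15], a Lipschitz map from a subset of one Euclidean space to another extends to the whole space with the same constant. Call the extension $G_i$, and add $\langle\xi_i,G_i(p_{i'})\rangle$ to $f_i$. This supplies the missing input. The cost remains convex in $x_i$, and $F(x)-\mu_0x$ is $O(\sqrt\delta)$-Lipschitz. Since $\mu<\mu_0<L$, Assumptions 1 and 2 hold for small $\delta$. ∎

We can now state the main result.

**Theorem 3.** Fix $W$ as in Assumption 3 and $0<\mu<L$. For all $\kappa\ge1$, the best rates guaranteed on $\mathcal G_\kappa$ by constant stepsizes satisfy
$$\rho_I(\kappa)\asymp\kappa^{-2/3},\qquad\rho_E(\kappa)\asymp\rho_M(\kappa)\asymp\kappa^{-1/2}.$$

*Proof:* To attain these rates, apply Theorem 1 with $\gamma=1$. In (I), take $\beta=\kappa^{1/3}$ and $\alpha=\delta_1\kappa^{-2/3}/4$. In (E) and (M), take $\beta=\kappa^{1/2}$ and $\alpha=\delta_1\kappa^{-1/2}/2$.

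Conversely, Lemma 3 gives $\rho^2\lesssim\alpha\beta/\kappa<4/\kappa$, which settles (E) and (M).

Suppose that (I) guarantees $\rho=Q\kappa^{-2/3}$ with $Q\ge1$. Lemma 3 gives
$$\alpha\gtrsim\rho,\qquad\beta\gtrsim\rho\kappa\ge Q,\qquad\beta/\gamma\lesssim1/\rho,\qquad\alpha\beta<4,\qquad\gamma<4/c_N .$$
Therefore $\alpha$, $1/\beta$ and $\beta/(\kappa\gamma)$ are all $O(1/Q)$. Also,
$$\frac\gamma{\beta\sqrt\alpha}\lesssim\frac1{\kappa\rho^{3/2}}=Q^{-3/2},\qquad\frac\beta{\kappa\sqrt\alpha}\lesssim\frac1{\kappa\alpha^{3/2}}\lesssim Q^{-3/2}.$$
If $Q$ exceeds a constant, then (13) holds, and the orbit of Theorem 2 contradicts (3). Hence $Q\lesssim1$. ∎

**Corollary 1.** Fix also $\gamma\in(0,2)$. Let $\bar\beta(\alpha)$ be the supremum of the dual stepsizes that guarantee some positive rate on every class $\mathcal G_\kappa$. As $\alpha\to0$, we have $\bar\beta\asymp\alpha^{-1/2}$ in (I), and $\bar\beta\asymp\alpha^{-1}$ in (E) and (M).

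*Proof:* Theorem 1 gives the lower bounds on $\bar\beta$, and Lemma 3 gives $\bar\beta\le4/\alpha$. In (I), let $\alpha\le\min\{\delta_0,\gamma^2\}$ and $\beta\ge\gamma/(\delta_0\sqrt\alpha)$. Then (13) holds for large $\kappa$, so Theorem 2 applies. ∎

**Remark 2.** For fixed $\gamma\in(0,2)$ and $\alpha^{-1/2}\ll\beta\ll\alpha^{-1}$, the algorithm thus solves every equality-constrained game in these classes, yet cycles on some inequality-constrained game. This happens even for exact averaging, $W=\mathbf 1\mathbf 1^\top/N$. These stepsizes lie outside the range prescribed in [1].

## V. Conclusion

For a fixed network and fixed $\mu<L$, constant stepsizes improve the rate of the Meng–Li algorithm from order $\kappa^{-1}$ to order $\kappa^{-2/3}$, and no further. The limit is set by periodic orbits driven by slack constraints. Correcting disagreement through the projected multipliers gives the order $\kappa^{-1/2}$, as for equality constraints. We have not determined the sharp dependence on the network or on $L/\mu$, nor the effect of time-varying stepsizes.

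## Appendix

We first record a filter estimate. For $|z|=1$ and $0<g<2$, we have $|z-1+g|^2=(1-g)|z-1|^2+g^2$. Hence $|z-1|/|z-1+g|\le2/(2-g)$. For $\gamma\in(0,2)$ and $i\ge2$, it follows that
$$\frac{(1-c_i)|z-1|}{|z-1+\gamma c_i|}\le\theta(\gamma):=\max_{l\ge2}\frac{2(1-c_l)}{2-\gamma c_l}<1.\tag{16}$$
By (2), $v^\perp$ in version (I) is the output of a stable causal linear filter, whose gain from $\lambda^\perp$ is at most $\theta=\theta(\gamma)$. Parseval's identity and the inequality $(\theta a+b)^2\le\theta a^2+b^2/(1-\theta)$ give
$$\sum_{k=1}^K\|v_k^\perp\|^2\le\theta\sum_{k=1}^K\|\lambda_k^\perp\|^2+O\Big(\|v_1^\perp\|^2+\|\lambda_0^\perp\|^2+\beta^2\sum_{k=1}^{K-1}\|\Delta x_k\|^2\Big).\tag{17}$$
Since (2) is linear, (17) also holds for the difference of two trajectories.

### A. Proof of Lemma 1

Let $J_1$ and $J_2$ be the two terms on the left of (4), and let $J=2\alpha\sum_{k=0}^K\langle\check\lambda_k^\sharp,\Pi\check x_k\rangle$. We show that, for a constant $c_0>0$,
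$$c_0J_1+J\le O\big(|\check\chi_0|^2+\alpha J_1+\alpha\beta J_2\big)-2\alpha\sum_{k=0}^K\langle\check\varepsilon_k,\check x_k\rangle,\tag{18}$$
$$c_0J_2-J\le O\big(|\check\chi_0|^2+\alpha\beta J_1\big).\tag{19}$$
Adding these proves the lemma when $\alpha(1+\beta)$ is small.

*The primal estimate.* By (1a),
$$\|\check{\mathbf x}_{k+1}\|^2-\|\check{\mathbf x}_k\|^2+2\alpha\langle\check g_k,\check x_k\rangle=\|\Delta\check{\mathbf x}_k\|^2-2\|\check{\mathbf x}_k\|_{I-\mathcal W}^2.\tag{20}$$
The parallel and perpendicular parts of $\mathcal R^\top g$ have squared norms $\|g\|^2/N$ and $(1-1/N)\|g\|^2$. Since $N\ge2$,
$$\|\Delta\check{\mathbf x}_k^\parallel\|\le\alpha\|(\mathcal R^\top\check g_k)^\perp\|\le\sqrt{1+\sigma}\,\|\check{\mathbf x}_k\|_{I-\mathcal W}+\|\Delta\check{\mathbf x}_k^\perp\|.$$
Thus $\|\Delta\check{\mathbf x}_k\|^2\le\frac{3+\sigma}2\|\check{\mathbf x}_k\|^2_{I-\mathcal W}+O(\|\Delta\check{\mathbf x}_k^\perp\|^2)$. As $(3+\sigma)/2<2$, the right side of (20) is at most
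$$-c_0\big(\|\check{\mathbf x}_k^\perp\|^2+\|\Delta\check{\mathbf x}_k\|^2\big)+O\big(\|\Delta\check{\mathbf x}_k^\perp\|^2\big).$$

Next, $\|\Delta\check{\mathbf x}_{k+1}^\perp\|\le\sigma\|\Delta\check{\mathbf x}_k^\perp\|+\alpha\|\Delta\check g_k\|$, and $\|\Delta\check g_k\|\le L\|\check{\mathbf x}_{k+1}\|+L\|\check{\mathbf x}_k\|+\|\Delta\check\lambda_k\|$. Therefore
$$\sum_{k=0}^K\|\Delta\check{\mathbf x}_k^\perp\|^2\lesssim|\check\chi_0|^2+\alpha J_1+\alpha\beta J_2 .$$
Strong monotonicity gives
$$\langle\check g_k,\check x_k\rangle\ge\mu\|\check x_k\|^2+\langle\check\lambda_k^\sharp,\Pi\check x_k\rangle+\langle\check\varepsilon_k,\check x_k\rangle .$$
Finally, $\|\check{\mathbf x}_k\|\lesssim\|\check x_k\|+\|\check{\mathbf x}_k^\perp\|$. Summing (20) over $0\le k\le K$ and decreasing $c_0$ proves (18).

*The dual estimate.* The term $k=0$ of $J$ is $O(|\check\chi_0|^2)$. In all versions, firm nonexpansiveness gives $\|\check\lambda_{k+1}\|^2\le\langle\check\lambda_{k+1},\check v_{k+1}\rangle$.

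In (I), $\check v_{k+1}^\parallel=\check\lambda_k^\parallel+\beta(\Pi\check x_{k+1})^\parallel$. Hence
$$\|\check\lambda_{k+1}^\parallel\|^2-\|\check\lambda_k^\parallel\|^2+\|\Delta\check\lambda_k^\parallel\|^2+\|\check\lambda_{k+1}^\perp\|^2\le\|\check v_{k+1}^\perp\|^2+2\beta\langle\check\lambda_{k+1}^\parallel,\Pi\check x_{k+1}\rangle .$$
Sum over $k<K$, apply (17), and multiply by $\eta$. This gives (19), because $\theta<1$, $\eta\|\check v_1\|^2\lesssim|\check\chi_0|^2$ and $\|\Delta\check\lambda_k^\perp\|\le\|\check\lambda_k^\perp\|+\|\check\lambda_{k+1}^\perp\|$.

In (E) and (M), put $Z_k=\|\check\lambda_k\|^2_{I-\mathcal C}+\|\check q_k\|^2_{(\gamma\mathcal C)^\dagger}$, where $\dagger$ denotes the pseudoinverse. Substituting (1b) and $\Delta\check q_k=-\gamma\,\mathcal C\check\lambda_{k+1}$ gives
$$\Delta Z_k+\|\Delta\check\lambda_k\|_{I-\mathcal C}^2+(2-\gamma)\|\check\lambda_{k+1}\|_{\mathcal C}^2\le2\beta\langle\check\lambda_{k+1},\Pi\check x_{k+1}\rangle .$$
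Summing over $k<K$ and multiplying by $\eta$ again gives (19). ∎

### B. Proof of Lemma 2

We have $\|a^\perp\|^2=\frac1{2N}\sum_{i,l}\|a_i-a_l\|^2$, and all players apply the same nonexpansive map in (1c). So $\|\lambda_k^\perp\|\le\|v_k^\perp\|$ for $k\ge1$. Moreover, $\|\Delta q_k\|\asymp\|v_{k+1}^\perp\|$ in (I), and $\|\Delta q_k\|\asymp\|\lambda_{k+1}^\perp\|$ in (E) and (M). In particular,
$$\|\lambda_0^\perp\|^2+\|\lambda_1^\perp\|^2\lesssim\|\Delta q_0\|^2+\|\Delta\lambda_0\|^2\le U_0/\eta .$$
In (I), the lemma now follows from (17) with $K+1$ in place of $K$.

In (E) and (M), we have for $k\ge2$
$$\nu_k-\nu_{k-1}+\gamma\,\mathcal C\lambda_k=-\Delta^2\lambda_{k-2}-\mathcal C\Delta\lambda_{k-2}+\gamma\,\mathcal C\Delta\lambda_{k-1}+\beta\Pi\Delta x_{k-1}.\tag{21}$$
Form $\lambda_k'$ from $\lambda_k$ by subtracting, for each constraint, the smallest of its $N$ local multipliers. Then $(\lambda_k')^\perp=\lambda_k^\perp$ and $\|\lambda_k'\|\lesssim\|\lambda_k^\perp\|$.

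In (M), $0\le\lambda_k'\le\lambda_k$, so $\langle\lambda_k',\nu_k\rangle=0$ and $\langle\lambda_k',\nu_{k-1}\rangle\le0$. In (E), both products vanish. Pairing (21) with $\lambda_k'$ therefore gives
$$\|\lambda_k^\perp\|\lesssim\|\Delta^2\lambda_{k-2}\|+\|\Delta\lambda_{k-2}^\perp\|+\|\Delta\lambda_{k-1}^\perp\|+\beta\|\Delta x_{k-1}\|.$$
Square and sum over $2\le k\le K+1$. ∎

### C. Proof of Lemma 3

Take $m=1$, $x_i\in\mathbb R^2$, $A_i=(a,0)$ with $a^2\in\{1,1/\kappa\}$, $b_i=0$ and $f_i=\frac\mu2\|x_i\|^2-A_ix_i$. Then $x^*=0$ and $\lambda^\circ=1$. Near the fixed point, the errors in all three versions follow the same linear map.

By (3), a real eigenvalue whose eigenvector has a nonzero $\mathbf x$-component has modulus at most $1-\rho$. Indeed, a sufficiently small multiple of the eigenvector follows the linear map for any prescribed number of steps.

The second coordinates evolve by the matrices $W_i$ with $\mu_0=\mu$. Hence $|w_l|\le1-\rho$ in (10). Since $\mathbf 1^\top W_i\mathbf 1/N=1-\alpha\mu/N$, we obtain $\rho\le\alpha\mu/N$.

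For the first coordinates, consider the symmetric matrix
$$D(z)=\frac{(z-1)^2}zI+\Big(\gamma+\frac{z-1}z\Big)C+\beta a^2(z-1)\,\mathrm{diag}\{H_i(z)\}$$
for real $z\ne1$ with $|z|>1-\rho$. A null vector $y$ would give an eigenvector with eigenvalue $z$. Its multiplier component is $y$, its auxiliary component is $-\gamma zCy/(z-1)$, and its estimates are $-\alpha ay_i(zI-W_i)^{-1}e_i$, which are not all zero. So $D(z)$ is nonsingular.

As $z\to-\infty$, $D(z)$ is negative definite. By continuity, so is $D(-1)$. Taking $a=1$ and using $-H_i(-1)\ge\alpha/2$ gives $\alpha\beta+\gamma c_N<4$.

Now let $z=1-t$ with $0<t\le\rho/2$. By (10), $1/\mu\le H_i(z)\le2/\mu$, and
$$D(z)=\frac{t^2}zI+\Big(\gamma-\frac tz\Big)C-\beta a^2t\,\mathrm{diag}\{H_i(z)\}.$$
For small $t$, this matrix has $N-1$ positive eigenvalues and $\mathbf 1^\top D\mathbf 1<0$. By nonsingularity, it has $N-1$ positive eigenvalues and one negative eigenvalue on the whole interval. We draw three consequences.

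First, suppose that $4\gamma\le\min\{\rho,c_2\}$, and take $t=2\gamma$. Then $D$ is negative definite on $\mathbf 1^\perp$. For $N\ge3$ this contradicts the signature. For $N=2$ we have $H_1=H_2$, so $\mathbf 1^\perp$ is an eigenline whose eigenvalue starts positive and never vanishes, again a contradiction. Hence $\rho\lesssim\gamma$.

Second, take $a=1$ and $t=\rho/2$. A positive eigenvalue requires $\beta t/\mu<\gamma+2t^2$. Hence $\beta\rho\lesssim\gamma$.

Third, take $a^2=1/\kappa$ and $t=\min\{\rho,\gamma\}/2$. Then $t/z\le\gamma$, so a negative eigenvalue requires $t<2\beta/(\mu\kappa)$. Hence $\rho\lesssim\beta/\kappa$. ∎

### D. Proof of Lemma 4

Put $y=u\mathbf 1+(1-u)e_r$, so that $y_r=1$ and $Cy=(1-u)Ce_r$.

*Case 1.* For $|z|=1$ with $z\ne1$, define
$$Y(z)=\big(z^{-1}(I-C)-\beta d^2H_r(z)I\big)e_r,\qquad \Gamma(z)=(z-1)\big((z-1)I+\gamma C\big)^{-1}Y(z).$$
Here $\beta d^2=O(\delta)$. Expand $e_r$ in eigenvectors of $C$. The eigenvalue $0$ has weight $1/N$, and (16) bounds the other terms. With (12), this gives
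$$|\Gamma_r(z)|\le\frac1N+\Big(1-\frac1N\Big)\theta(2-c_N)+O(\delta)\le\vartheta<1,\qquad|\Gamma_i(z)|\le2,$$
where $\theta(2-c_N)$ is the value of the function $\theta$ at $2-c_N$, and $\vartheta$ depends only on $W$. Let $\Gamma$ act on periodic sequences as this multiplier at frequencies $n\not\equiv0,\pm1$, and as zero at those three frequencies.

For $B\in(0,1)$, the contraction principle gives a unique real periodic solution of
$$\Lambda_k=[\cos\omega k-B+(\Gamma_r\Lambda)_k]_+.\tag{22}$$
Since the positive part is 1-Lipschitz,
$$\tfrac12\big\|[\cos(\omega\,\cdot)-B]_+\big\|_P\le\|\Lambda\|_P\le\frac{1-B}{1-\vartheta},\qquad\|\Delta\Lambda\|_P\le\frac\omega{1-\vartheta}.$$
Every real periodic sequence satisfies $\max_ka_k^2\le\|a\|_P^2+2P\|a\|_P\|\Delta a\|_P$. Hence $\max_k|(\Gamma_i\Lambda)_k|^2\lesssim1-B$. Fix $B\in(\cos\frac1{10},1)$, depending only on $W$, so that $|(\Gamma_i\Lambda)_k|\le1/4$ for all $i$ and $k$. For small $\delta$, we then have $\|\Lambda\|_P\asymp1$.

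Multiplying (22) by $\Lambda_k$ and averaging gives
$$\operatorname{Re}\hat\Lambda(1)\ge B\hat\Lambda(0)+(1-\vartheta)\|\Lambda\|_P^2 .$$
As $|\hat\Lambda(1)|\le\hat\Lambda(0)\le\|\Lambda\|_P$, both claims about $\hat\Lambda(1)$ follow.

Now set
$$V_k=\operatorname{Re}(y\zeta^k)-B\mathbf 1+(\Gamma\Lambda)_k,\qquad\Xi=-d\,(H_r\Lambda)e_r,\qquad S'=y-2Y(\zeta)\hat\Lambda(1),$$
and define $S$ by (c). Claims (c) and (d) are immediate. Claim (a) follows from (22) and $1/2-B+1/4\le-1/5$.

At the frequency $z=\zeta^n$ with $n\not\equiv-1$, claim (b) reads
$$\big((z-1)I+\gamma C\big)\hat V(n)=(z-1)\Big(Y(z)\hat\Lambda(n)+\tfrac\beta2S\cdot1_{\{n\equiv1\}}\Big).$$
For $n\equiv0$ this holds because $C\mathbf 1=0$. For $n\equiv1$ it is the definition of $S$, and for the remaining $n$ it is the definition of $\Gamma$. The frequency $n\equiv-1$ follows by conjugation.

*Case 2.* Fix a smooth nondecreasing function $\psi$ that vanishes near $0$ and satisfies $|\psi(s)-s|\le0.05$. Then $[\psi]_+$ is smooth. Put $a_k=\psi(\cos\omega k-0.9)$ and
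$$\Lambda_k=[a_k]_+,\qquad V_k=\operatorname{Re}(y\zeta^k)+(a_k-\cos\omega k)\mathbf 1,\qquad\beta d\,\Xi_k=V_k-(I-C)e_r\Lambda_{k-1}.$$
Define $S$ by (c) with $S'=0$.

Since $V_{r,k}=a_k$ and $a_k-\cos\omega k\le-0.85$, claim (a) holds. Claim (b) reduces to $\gamma CV_k=\beta\operatorname{Re}(S(\zeta-1)\zeta^k)$, which follows from (c).

The sequence $\Lambda$ samples a fixed nonzero, nonnegative, smooth, even function supported where the cosine is at least $0.9$. So $\hat\Lambda(1)$ is positive and of order one, and $\|\Delta\Lambda\|_P\lesssim\omega$.

Smoothness also gives $\|\Delta\Xi_i\|_P\lesssim\omega/(\beta d)$ and $\|\Delta^2\Xi_i\|_P\lesssim\omega^2/(\beta d)$. By (12) and the choice of $d$,
$$\|\Delta\phi_i\|_P\lesssim\|\Delta\Xi_i\|_P+\frac{\|\Delta^2\Xi_i\|_P}\alpha+d\omega\lesssim\omega\Big(\frac{1+\omega/\alpha}{\beta d}+d\Big)=2\omega d .$$
Finally, $\omega^2d^2=(\omega/\beta)(\omega+\omega^2/\alpha)\lesssim\delta\omega/\beta$, which proves (d). ∎
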